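# Optimal Convex Split Lemmas for Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gour's equality-based convex split lemma shows that hiding a state in one of $n$ positions divides its collision $\chi^2$-divergence from the background by exactly $n$. We determine how much of this survives when the hidden object and the background are finite-dimensional channels. For inputs entangled across the positions, the divergence is divided by at least $\sqrt n$, and this factor is optimal for every $n$, already for qubits. We also find the optimal factor, up to an absolute constant, for every monotone quadratic divergence. In the absence of a common reference system, we then bound the convex split error by $(2^{D_\alpha}/4n)^{(\alpha-1)/2\alpha}$, where $D_\alpha$ is the single-use sandwiched Rényi divergence of any order $\alpha>1$. This bound is dimension-independent and holds against adaptive observers. When it is at most one and $D_\alpha$ is large, qubit channels attain it within a factor $\sqrt e+o(1)$. In particular, at fixed collision divergence the worst-case error is $\Theta(n^{-1/4})$ for channels, compared with $O(n^{-1/2})$ for states.

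---

**Introduction:** The convex split lemma of Anshu, Devabathini and Jain [1] says that a state placed at a random position among many copies of a background state is hard to detect. Its original form uses the max relative entropy. Gour [2] replaced this with the smaller collision relative entropy and obtained an identity. Shteyner, Gangwar and Gour [3] extended the identity to all monotone quadratic divergences. Bounds in terms of other Rényi orders and of hypothesis testing are also available [4–6]. All of these results concern states.

The original lemma also holds for channels, as Liu and Winter showed in their work on resource erasure [7]. A recent channel version uses the Petz divergence of order two [8], which is the largest member of the quadratic family. For a hidden unitary channel it coincides with the max relative entropy. Smoothing over channels does not lead from the max relative entropy to a bound like Gour's, because the smoothed quantity admits no universal bound in terms of a sandwiched divergence of finite order [9, Lemma 10].

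This raises the question of whether Gour's improvement extends to channels. We show that it does not extend as it stands, and we find what replaces it:

1. A *collision convex split lemma for channels*, in which the weight $1/n$ becomes $1/\sqrt n$. This weight is optimal. The only monotone quadratic divergences that retain a weight $O(1/n)$ are those within a constant factor of the Petz divergence.
2. A *universal bound on the convex split error* at every Rényi order $\alpha>1$, in the setting of [7], together with a lower bound that matches its exponent.

The lower bounds use GHZ states under dephasing, a standard example in quantum metrology [10]. A phase rotation acts on a GHZ state in the same way at every position, so hiding its position does not weaken it. Only the accumulated noise of the other positions can mask it. All proofs are in the Appendix.

**Notations:** Systems are finite-dimensional and logarithms are in base two. We write $\mathfrak D(A)$ for the states on $A$ and $\mathrm{CPTP}(A\to B)$ for the channels from $A$ to $B$. Identity maps are suppressed, and $W$ denotes an observer's auxiliary system. The fidelity of positive operators is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and the purified distance of states is $P=\sqrt{1-F^2}$.

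For a hidden channel $\mathcal N$ and a background channel $\mathcal M$ in $\mathrm{CPTP}(A\to B)$, define
$$
\mathcal T_n:=\frac1n\sum_{x\in[n]}\mathcal M^{\otimes(x-1)}\otimes\mathcal N\otimes\mathcal M^{\otimes(n-x)},\qquad
\varepsilon_n:=\frac12\left\|\mathcal T_n-\mathcal M^{\otimes n}\right\|_\diamond . \tag{1}
$$

**Divergences and Relative Entropies:** For $\alpha\in(1,\infty]$ we set $\gamma:=1-1/\alpha$ throughout. The sandwiched Rényi relative entropy [11] is
$$
D_\alpha(\rho\|\sigma):=\frac1\gamma\log\left\|\sigma^{-\gamma/2}\rho\,\sigma^{-\gamma/2}\right\|_\alpha . \tag{2}
$$
Thus $D_\infty=D_{\max}$, and the collision relative entropy is $D_2=\log Q_2$, where $Q_2(\rho\|\sigma)=\mathrm{Tr}[\rho\sigma^{-1/2}\rho\sigma^{-1/2}]$. Inverses are taken on the support, and these divergences are infinite unless $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$.

We also use the monotone quadratic divergences [3, 12], in the following parametrization. For a probability measure $\nu$ on $[0,\infty]$, let
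$$
h(\xi):=\int\frac{1+u}{\xi+u}\,d\nu(u)\qquad(\xi>0), \tag{3}
$$
where the integrand equals $1$ at $u=\infty$. Then $h(1)=1$, the function $h$ is non-increasing, and $\xi h(\xi)$ is non-decreasing. Let $\lambda_i$ be the non-zero eigenvalues of $\sigma$. For Hermitian $Y$ supported in $\operatorname{supp}\sigma$, with entries $Y_{ij}$ in the eigenbasis, put
$$
\|Y\|_{h,\sigma}^2:=\sum_{i,j}|Y_{ij}|^2\,\frac{\lambda_i+\lambda_j}{2\lambda_i\lambda_j}\,h(\xi_{ij}),\qquad
\xi_{ij}:=\frac{(\lambda_i+\lambda_j)^2}{4\lambda_i\lambda_j}\geq1 . \tag{4}
$$
The associated divergence is $\chi_h^2(\rho\|\sigma):=\|\rho-\sigma\|^2_{h,\sigma}$, with the same support convention.

The functions $h_s(\xi):=\xi^{s-1}$, $s\in[0,1]$, have the form (3). They include three familiar cases:

- $s=0$ gives the measured (Bures) $\chi^2$-divergence.
- $s=\frac12$ gives the collision quantity $Q_2-1$.
- $s=1$ gives the Petz quantity $\mathrm{Tr}[\rho^2\sigma^{-1}]-1$.

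Each quantity $\mathbb D$ above extends to channels by
$$
\mathbb D(\mathcal N\|\mathcal M):=\sup_{\psi^{AW}}\mathbb D\big(\mathcal N(\psi)\,\|\,\mathcal M(\psi)\big),
$$
where the supremum is over all $W$ and all pure states.

**Collision Convex Split Lemma for Channels:** We first recall the identity of [2]. Let $\tau^{RB^n}$ be the uniform mixture in which one pair $RB_x$ is in the state $\rho^{RB}$ and every other $B_y$ is in the state $\sigma$. For every $\omega\in\mathfrak D(R)$,
$$
Q_2\big(\tau\,\|\,\omega\otimes\sigma^{\otimes n}\big)=\Big(1-\frac1n\Big)Q_2(\rho^R\|\omega)+\frac1n\,Q_2(\rho^{RB}\|\omega\otimes\sigma). \tag{5}
$$

To include the common reference $R$ in the channel setting, let $\mathcal N\in\mathrm{CPTP}(A\to RB)$ have an output marginal $\rho^R$ that does not depend on its input. Let $\mathcal M\in\mathrm{CPTP}(A\to B)$, and define $\mathcal T_n\in\mathrm{CPTP}(A^n\to RB^n)$ as in (1). When $A$ is trivial, this is the setting of (5).

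> **Theorem 1.** For all such channels, all $\omega\in\mathfrak D(R)$ and all $n\geq2$,
> $$
> Q_2\big(\mathcal T_n\|\,\omega\otimes\mathcal M^{\otimes n}\big)\leq\Big(1-\frac1{\sqrt n}\Big)Q_2(\rho^R\|\omega)+\frac1{\sqrt n}\,Q_2(\mathcal N\|\,\omega\otimes\mathcal M). \tag{6}
> $$
> For no $n\geq2$ can $1/\sqrt n$ be replaced by a smaller weight, even for qubit channels and trivial $R$.

*Remark.* From now on $R$ is trivial. With $\mu:=Q_2(\mathcal N\|\mathcal M)-1$, the theorem reads
$$
D_2\big(\mathcal T_n\|\mathcal M^{\otimes n}\big)\leq\log\Big(1+\frac{\mu}{\sqrt n}\Big). \tag{7}
$$

For states, every $\chi_h^2$ is divided by exactly $n$ [3]. For channels the factor depends on $h$. Let $c_n(h)$ be the least constant such that
$$
\chi_h^2\big(\mathcal T_n\|\mathcal M^{\otimes n}\big)\leq c_n(h)\,\chi_h^2(\mathcal N\|\mathcal M)
$$
for all pairs of channels with $\chi_h^2(\mathcal N\|\mathcal M)<\infty$.

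> **Theorem 2.** Let $n\geq2$. For every $s\in[0,1]$,
> $$
> c_n(h_s)=n^{-s}. \tag{8}
> $$
> For every $h$ of the form (3),
> $$
> \frac1e\,\Lambda_n\leq c_n(h)\leq2\Lambda_n,\qquad\text{where }\ \Lambda_n:=\sup_{\xi\geq1}\frac{h(\xi)}{n\,h(n\xi)}. \tag{9}
> $$
> In particular, $c_n(h)=O(1/n)$ if and only if $\inf_{\xi\geq1}h(\xi)>0$. The lower bounds hold already for qubit channels.

*Remark.* The condition $\inf h>0$ says that $\chi_h^2$ is within a constant factor of the Petz quantity. At the other extreme, the measured divergence has no uniform contraction at all. The upper bounds at the two endpoints of (8) are not new: $s=0$ follows from convexity and data processing, and $s=1$ is the Petz case [8, 13].

**Application – Channel Estimation:** Let $\mathcal M_\theta$ be a differentiable family of channels with derivative $\Delta$ at $\theta=0$. Its Fisher information of order $s$ at that point is
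$$
J_s(\mathcal M_\theta):=\sup_\psi\|\Delta(\psi)\|^2_{h_s,\mathcal M_0(\psi)} .
$$
The symmetric-logarithmic-derivative information $J_0$ grows at most quadratically with the number of uses, while the right-logarithmic-derivative information $J_1$ is additive [13, 14]. Our method gives the exact worst-case growth between these two cases.

> **Corollary 1.** Suppose that the Choi matrix of $\Delta$ is supported within that of $\mathcal M_0$. Then for all $s\in[0,1]$ and $n\in\mathbb N$,
> $$
> J_s\big(\mathcal M_\theta^{\otimes n}\big)\leq n^{2-s}J_s(\mathcal M_\theta),
> $$
> and the factor $n^{2-s}$ is optimal.

**Universal Bounds:** Since $\|\rho-\sigma\|_1^2\leq Q_2(\rho\|\sigma)-1$ [2], Eq. (7) gives $\varepsilon_n\leq\frac12\sqrt\mu\,n^{-1/4}$. This bound is small only when $n\gg\mu^2$. The next theorem shows that $n\gg1+\mu$ is enough, as it is for states.

It also allows an *adaptive* observer, who uses the $n$ positions once each, in a fixed order, and applies arbitrary channels with quantum memory between uses. Let $\sigma$ be the observer's final state when every position holds $\mathcal M$. Let $\tau$ be the final state when one uniformly random position holds $\mathcal N$ instead.

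> **Theorem 3.** Let $\mathcal N,\mathcal M\in\mathrm{CPTP}(A\to B)$, $\alpha\in(1,\infty]$ and $n\in\mathbb N$, and put
> $$
> \delta:=\left(\frac{2^{D_\alpha(\mathcal N\|\mathcal M)}}{4n}\right)^{\gamma/2}. \tag{10}
> $$
> For every adaptive observer, $\frac12\|\tau-\sigma\|_1\leq\delta$ and $P(\tau,\sigma)\leq2\delta$. In particular, $\varepsilon_n\leq\delta$.

The divergence in (10) is neither smoothed nor regularized. The proof also applies with the smaller measured Rényi divergence in its place.

For states and $1<\alpha\leq2$, the trace-distance error is $O\big((2^{D_\alpha}/n)^\gamma\big)$ [5], with twice the exponent of (10). For channels, this loss cannot be avoided.

> **Theorem 4.** Let $\alpha\in(1,\infty]$, $n\in\mathbb N$ and $1<r\leq\log(4n)$. There are qubit channels with $D_\alpha(\mathcal N\|\mathcal M)=r$ and
> $$
> \varepsilon_n\geq\sqrt{\frac{1-2^{-\gamma(r-1)}}{e}}\,\left(\frac{2^r}{4n}\right)^{\gamma/2}. \tag{11}
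> $$
> These channels also satisfy $\frac1kD_\alpha(\mathcal N^{\otimes k}\|\mathcal M^{\otimes k})\leq r+1/\gamma$ for all $k\in\mathbb N$.

*Remark.* By the last assertion, regularizing the divergence increases $\delta$ by at most a factor $\sqrt2$ on these examples. Hence no sandwiched divergence of finite order, regularized or not, guarantees the rate $n^{-1/2}$ that $D_{\max}$ does.

At order two, the preceding results determine the worst case for both small and large divergence.

> **Corollary 2.** For $0<\mu\leq n$, let $E_n(\mu)$ be the supremum of $\varepsilon_n$ over all pairs with $Q_2(\mathcal N\|\mathcal M)\leq1+\mu$. Then
> $$
> \frac16\left(\frac{\min\{\mu,\mu^2\}}n\right)^{1/4}\leq E_n(\mu)\leq\left(\frac{\min\{\mu,\mu^2\}}n\right)^{1/4}.
> $$

**Application – The Cost of Hiding a Channel:** One obtains $\mathcal T_n$ from $\mathcal N\otimes\mathcal M^{\otimes(n-1)}$ by applying the same random swap to the inputs and the outputs, which uses $\log n$ random bits. Accordingly, let
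$$
\mathrm{Cost}^\varepsilon(\mathcal N\|\mathcal M):=\min\{\log n:\varepsilon_n\leq\varepsilon\}.
$$
When $\mathcal M$ and permutations are free, this bounds the resource erasure cost of [7] from above.

> **Corollary 3.** Let $\alpha\in(1,\infty]$ and $0<\varepsilon\leq\frac12$. Every pair of channels with finite $D_\alpha$ satisfies
> $$
> \mathrm{Cost}^\varepsilon(\mathcal N\|\mathcal M)\leq D_\alpha(\mathcal N\|\mathcal M)+\frac1\gamma\log\frac1{\varepsilon^2},
> $$
> and some pair of qubit channels satisfies
> $$
> \mathrm{Cost}^\varepsilon(\mathcal N\|\mathcal M)>D_\alpha(\mathcal N\|\mathcal M)+\frac1\gamma\log\frac1{3\varepsilon^2}-2 .
> $$

At $\alpha=2$, the optimal universal correction for convex splitting of channels is therefore $4\log(1/\varepsilon)+O(1)$. For states, (5) shows that $2\log(1/\varepsilon)$ suffices.

**Conclusions:** The collision relative entropy controls convex splitting for channels, but with a square-root loss that is already necessary for qubits. The weight $1/n$ becomes $1/\sqrt n$, and the worst-case error at fixed collision divergence becomes $\Theta(n^{-1/4})$.

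Three questions are left open. The first is the exact constant between Theorems 3 and 4. The second is the exact maximum of the left-hand side of (7) at a prescribed $\mu$, since our examples approach the optimal weight as $\mu\to0$. The third is whether Theorem 3 extends to the setting of Theorem 1, with a non-trivial reference and parallel inputs.

---

# Appendix

## A. Preliminaries

*Standard facts.* We use data processing for $D_\alpha$ and the Kadison–Schwarz inequality $\mathcal E^\dagger(O)^2\leq\mathcal E^\dagger(O^2)$, valid for a channel $\mathcal E$ and Hermitian $O$. We also use two properties of the fidelity, which hold without normalization [15].

- (Uhlmann.) If vectors $\Xi^{SF}$ and $\Phi^{SE}$ have marginals $\eta$ and $\sigma$ on $S$, then $F(\eta,\sigma)=\max|\langle\Xi|C|\Phi\rangle|$, with the maximum over contractions $C:E\to F$.
- (Fuchs–Caves.) $F(\eta,\sigma)$ is the minimum of $\sum_j\sqrt{\mathrm{Tr}[\Pi_j\eta]\,\mathrm{Tr}[\Pi_j\sigma]}$ over POVMs $\{\Pi_j\}$.

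*The quadratic family.* By [12], the weights of the normalized monotone metrics are the mixtures over $t\in[1,\infty]$ of
$$
\frac{1+t}2\left(\frac1{a+tb}+\frac1{b+ta}\right)=\frac{a+b}{2ab}\cdot\frac{1+u(t)}{\xi+u(t)}, \tag{A1}
$$
where $a,b>0$ are eigenvalues and
$$
\xi=\frac{(a+b)^2}{4ab},\qquad u(t):=\frac{(t-1)^2}{4t}.
$$
The equality follows from $(a+tb)(b+ta)=4tab\,(\xi+u(t))$ and $1+u(t)=(1+t)^2/4t$. As $u$ maps $[1,\infty]$ onto $[0,\infty]$, this gives (3) and (4).

For $0<s<1$, the function $h_s$ corresponds to $d\nu=\frac{\sin\pi s}\pi\frac{u^{s-1}}{1+u}du$. The endpoints $s=0$ and $s=1$ correspond to point masses at $0$ and $\infty$.

*Passing to the environment.* Call a Hermiticity-preserving map $\Delta$ a *perturbation* of $\mathcal M$ if $\mathrm{Tr}\circ\Delta=0$ and its Choi matrix is supported within that of $\mathcal M$. If $\chi_h^2(\mathcal N\|\mathcal M)<\infty$, a maximally entangled input shows that $\mathcal N-\mathcal M$ is a perturbation.

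Let $V=\sum_eK_e\otimes|e\rangle^E$ be a Stinespring isometry of $\mathcal M$ with linearly independent Kraus operators. Their vectorizations form a basis of the support of the Choi matrix. Expanding the Choi matrix of a perturbation in this basis gives a Hermitian operator $X$ on $E$ with
$$
\Delta(\cdot)=\mathrm{Tr}_E\big[XV(\cdot)V^\dagger\big],\qquad V^\dagger XV=0 . \tag{A2}
$$
The second equation restates $\mathrm{Tr}\circ\Delta=0$.

Next, let $|\Phi\rangle=\sum_i\sqrt{\lambda_i}\,|i\rangle^S|i\rangle^E$ be a Schmidt decomposition with all $\lambda_i>0$ and marginal $\sigma$ on $S$. The operator $\mathrm{Tr}_E[X|\Phi\rangle\langle\Phi|]$ has entries $\sqrt{\lambda_i\lambda_j}\,X_{ji}$. Therefore
$$
\big\|\mathrm{Tr}_E[X|\Phi\rangle\langle\Phi|]\big\|^2_{h,\sigma}=\sum_{i,j}|X_{ij}|^2\,\frac{\lambda_i+\lambda_j}2\,h(\xi_{ij}). \tag{A3}
$$

*Qubit examples.* For complex $w$ with $|w|\leq1$, let $\mathcal S_w$ be the qubit channel that fixes diagonal entries and multiplies $|0\rangle\langle1|$ by $w$. Let $|G\rangle=(|0\rangle^{\otimes n}+|1\rangle^{\otimes n})/\sqrt2$, and identify the span of $|0\rangle^{\otimes n}$ and $|1\rangle^{\otimes n}$ with a qubit. For $\mathcal N=\mathcal S_w$ and $\mathcal M=\mathcal S_c$,
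$$
\mathcal T_n(G)=\mathcal S_{wc^{n-1}}(|+\rangle\langle+|),\qquad\mathcal M^{\otimes n}(G)=\mathcal S_{c^n}(|+\rangle\langle+|). \tag{A4}
$$

## B. Collision Convex Split Lemma for Channels: Proofs

For a perturbation $\Delta$, write $\Delta_x:=\mathcal M^{\otimes(x-1)}\otimes\Delta\otimes\mathcal M^{\otimes(n-x)}$. In the proof of (5), contributions from different positions are orthogonal. This fails for entangled inputs, and the following lemma bounds their overlap.

**Lemma 1.** *Let $n\geq2$, let $\Delta$ be a perturbation of $\mathcal M$, and let $\Psi$ be a pure state on $A^nW$. Then*
$$
\Big\|\sum_x\Delta_x(\Psi)\Big\|^2_{h,\mathcal M^{\otimes n}(\Psi)}\leq\kappa_n(h)\sum_x\big\|\Delta^{A_x\to B}(\Psi)\big\|^2_{h,\,\mathcal M^{A_x\to B}(\Psi)}, \tag{B1}
$$
*where the maps on the right act on position $x$ only, and*
$$
\kappa_n(h):=\sup_{\xi\geq1}\frac{h(\max\{\xi/n,\,1/2\})}{h(\xi)} .
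$$

*Proof.* **A variational formula.** For a state $\eta$ with non-zero eigenvalues $\lambda_i$ and a Hermitian operator $X$, define
$$
\Gamma_u(\eta,X):=\sum_{i,j}|X_{ij}|^2\,\frac{\lambda_i+\lambda_j}{2(\xi_{ij}+u)} .
$$
For $1\leq t<\infty$, we claim that
$$
\frac{1+t}4\,\Gamma_{u(t)}(\eta,X)=\min_{X=Y+Z}\Big\{\mathrm{Tr}[\eta Y^\dagger Y]+t\,\mathrm{Tr}[\eta ZZ^\dagger]\Big\}, \tag{B2}
$$
where $Y$ and $Z$ need not be Hermitian.

In a full eigenbasis of $\eta$, the objective is $\sum_{i,j}(\lambda_j|Y_{ij}|^2+t\lambda_i|Z_{ij}|^2)$. The minimum for entry $(i,j)$ is zero if either eigenvalue vanishes. Otherwise it is $|X_{ij}|^2\,t\lambda_i\lambda_j/(\lambda_j+t\lambda_i)$. Symmetrizing in $i,j$ and using (A1) gives (B2).

**Adding the positions.** Take $V$ and $X$ from (A2), and let $|\Phi\rangle=V^{\otimes n}|\Psi\rangle$. Let $\eta$ and $\eta_x$ be its marginals on $E^n$ and $E_x$, and write $\langle\cdot\rangle$ for expectation in $\Phi$. Let $X_x$ be the copy of $X$ on $E_x$. Since $V^\dagger XV=0$,
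$$
\langle X_xL_y\rangle=0\qquad\text{for every operator $L_y$ on $E_y$ with $y\neq x$.} \tag{B3}
$$

Choose any decompositions $X_x=Y_x+Z_x$ on $E_x$, and put $z_x:=\langle Z_xZ_x^\dagger\rangle$. For $x\neq y$, Eq. (B3) and commutation between different positions give
$$
\langle Y_x^\dagger Y_y\rangle=\langle Z_x^\dagger Z_y\rangle=\langle Z_yZ_x^\dagger\rangle .
$$
By Cauchy–Schwarz,
$$
\sum_{x\neq y}\langle Z_yZ_x^\dagger\rangle=\Big\|\sum_xZ_x^\dagger|\Phi\rangle\Big\|^2-\sum_xz_x\leq(n-1)\sum_xz_x .
$$
Hence $Y=\sum_xY_x$ and $Z=\sum_xZ_x$ satisfy
$$
\begin{aligned}
\langle Y^\dagger Y\rangle+t\langle ZZ^\dagger\rangle&=\sum_x\big(\langle Y_x^\dagger Y_x\rangle+tz_x\big)+(1+t)\sum_{x\neq y}\langle Z_yZ_x^\dagger\rangle\\
&\leq\sum_x\big(\langle Y_x^\dagger Y_x\rangle+t'z_x\big),
\end{aligned}
$$
where $t':=n(1+t)-1$. Minimize over the local decompositions and apply (B2) on both sides. Since $1+t'=n(1+t)$, we obtain
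$$
\Gamma_{u(t)}\Big(\eta,\sum_xX_x\Big)\leq n\sum_x\Gamma_{u(t')}(\eta_x,X). \tag{B4}
$$

**Integration.** For $t\geq1$,
$$
4u(t')-4n\,u(t)=3n-3+\frac1{t'}-\frac nt\geq2n-3 .
$$
For $\xi\geq1$ and $n\geq2$, we also have $\xi+(2n-3)/4\geq\max\{\xi,n/2\}$. Thus
$$
\frac n{\xi+u(t')}\leq\frac1{\max\{\xi/n,\,1/2\}+u(t)} .
$$
Insert this into (B4) and multiply by $1+u(t)$. The resulting inequality extends to $u=\infty$ by taking a limit, and we integrate it against $\nu$.

By (A3), the left-hand side becomes that of (B1). The right-hand side becomes
$$
\sum_x\sum_{i,j}|X_{ij}|^2\,\frac{\lambda_i+\lambda_j}2\,h\big(\max\{\xi_{ij}/n,\,1/2\}\big),
$$
where the inner sum uses the eigenvalues and eigenbasis of $\eta_x$. The last factor is at most $\kappa_n(h)h(\xi_{ij})$. Finally, $\eta_x$ is also the environment marginal when $V$ is applied at position $x$ alone. A second use of (A3) gives (B1). ∎

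*Remark.* For $h_{1/2}$, the quantity (A3) is $\mathrm{Tr}[\eta^{1/2}X\eta^{1/2}X]$. This is the second moment of $X$ minus its Wigner–Yanase skew information. Second moments add by (B3), so the weight $1/n$ would follow if skew information were superadditive. Hansen showed that it is not [16].

### Proof of Theorem 2

*Upper bounds.* With $\Delta=\mathcal N-\mathcal M$, we have $\mathcal T_n-\mathcal M^{\otimes n}=\frac1n\sum_x\Delta_x$. Each summand on the right of (B1) is at most $\chi_h^2(\mathcal N\|\mathcal M)$, because the other inputs can be counted as part of $W$. Hence $c_n(h)\leq\kappa_n(h)/n$.

For $h_s$, monotonicity gives $\kappa_n(h_s)\leq n^{1-s}$. For general $h$, the ratio defining $\kappa_n(h)$ is at most $n\Lambda_n$ when $\xi\geq n$. When $1\leq\xi<n$, it is at most
$$
\frac{h(1/2)}{h(n)}\leq\frac{2h(1)}{h(n)}\leq2n\Lambda_n .
$$

*Lower bounds.* Take $\mathcal M=\mathcal S_c$ and $\mathcal N=\mathcal S_{c+iy}$, where $0<c<1$ and $0<y\leq\sqrt{1-c^2}$. Put $\xi_k:=1/(1-c^{2k})$.

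Every pure input has the form $\sqrt q\,|0\rangle|e_0\rangle+\sqrt{1-q}\,|1\rangle|e_1\rangle$ with unit vectors $e_0,e_1$. Let $g=2\sqrt{q(1-q)}$. If $g=0$, the two outputs coincide. Otherwise, on the span of $|0\rangle|e_0\rangle$ and $|1\rangle|e_1\rangle$, the output of $\mathcal M$ is a real matrix with determinant $g^2(1-c^2)/4$. The difference of the outputs is $\pm yg/2$ times the second Pauli matrix, and it keeps this form in every real orthonormal basis. By (4), the divergence of the outputs is $y^2\xi_1h(\xi_1/g^2)$. This is largest at $g=1$, so
$$
\chi_h^2(\mathcal N\|\mathcal M)=y^2\,\xi_1h(\xi_1).
$$
The same calculation applied to (A4) yields
$$
c_n(h)\geq c^{2n-2}\,\frac{\xi_nh(\xi_n)}{\xi_1h(\xi_1)} . \tag{B5}
$$

For $h=h_s$, the right-hand side is $c^{2n-2}(\xi_n/\xi_1)^s$, which tends to $n^{-s}$ as $c\to1$. This proves (8).

For general $h$, fix $\xi\geq1$ and choose $c^2=1-1/(n\xi)$. Then $\xi_1=n\xi$, and Bernoulli's inequality gives $\xi_n\geq\xi$. Also $c^{2n-2}\geq(1-1/n)^{n-1}\geq1/e$. Since $\xi h(\xi)$ is non-decreasing, (B5) is at least $h(\xi)/(en\,h(n\xi))$. This proves (9).

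The last assertion follows from $1/h(n)\leq n\Lambda_n\leq1/\inf_{\xi\geq1}h(\xi)$. ∎

### Proof of Theorem 1

Optimality is the case $s=\frac12$ of Theorem 2. To prove (6), assume that its right-hand side is finite, and restrict $R$ to $\operatorname{supp}\omega$. Choose a basis $\{H_k\}$ of the Hermitian operators on $R$ that is orthonormal for the inner product $\mathrm{Tr}[H\omega^{-1/2}H'\omega^{-1/2}]$. Expand
$$
\mathcal N=\rho^R\otimes\mathcal M+\sum_kH_k\otimes\Delta^{(k)} .
$$
The condition on the $R$-marginal gives $\mathrm{Tr}\circ\Delta^{(k)}=0$. Finiteness of $Q_2(\mathcal N\|\omega\otimes\mathcal M)$ gives the support condition. So each $\Delta^{(k)}$ is a perturbation of $\mathcal M$.

If the $Y_k$ are traceless, Hermitian and supported in $\operatorname{supp}\sigma$, then
$$
Q_2\Big(\rho^R\otimes\sigma+\sum_kH_k\otimes Y_k\,\Big\|\,\omega\otimes\sigma\Big)=Q_2(\rho^R\|\omega)+\sum_k\|Y_k\|^2_{h_{1/2},\sigma}. \tag{B6}
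$$
Indeed, the cross terms with $\rho^R\otimes\sigma$ are multiples of $\mathrm{Tr}\,Y_k$, and those with $k\neq k'$ vanish by orthogonality.

Fix a pure input $\Psi$, and apply (B6) with $\sigma=\mathcal M^{\otimes n}(\Psi)$ and $Y_k=\frac1n\sum_x\Delta_x^{(k)}(\Psi)$. Use Lemma 1 for each $k$, with $\kappa_n(h_{1/2})\leq\sqrt n$, and then use (B6) at each position. This gives
$$
\begin{aligned}
&Q_2\big(\mathcal T_n(\Psi)\,\|\,\omega\otimes\mathcal M^{\otimes n}(\Psi)\big)-Q_2(\rho^R\|\omega)\\
&\qquad\leq n^{-3/2}\sum_x\Big[Q_2\big(\mathcal N^{A_x\to RB}(\Psi)\,\|\,\omega\otimes\mathcal M^{A_x\to B}(\Psi)\big)-Q_2(\rho^R\|\omega)\Big]\\
&\qquad\leq n^{-1/2}\Big[Q_2(\mathcal N\|\,\omega\otimes\mathcal M)-Q_2(\rho^R\|\omega)\Big].
\end{aligned}
$$
Taking the supremum over $\Psi$ proves (6). ∎

### Proof of Corollary 1

The case $n=1$ is trivial. For $n\geq2$, the derivative of $\mathcal M_\theta^{\otimes n}$ at zero is $\sum_x\Delta_x$, so the bound follows from Lemma 1 and $\kappa_n(h_s)\leq n^{1-s}$. For the family $\mathcal M_\theta=\mathcal S_{c+i\theta}$, the calculation leading to (B5) shows that the ratio of Fisher informations is at least $n^2c^{2n-2}(\xi_n/\xi_1)^s$. This tends to $n^{2-s}$ as $c\to1$. ∎

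## C. Universal Bounds: Proofs

We reduce the observer's final measurement to observables at single positions, as is done for states in [6]. For a channel, such an observable can have a large variance that comes from the input. We therefore track the part of its second moment that is added by $\mathcal M$, denoted $v$ below. To turn this into a test on one channel use, we superpose two inputs. A related comparison of Stinespring isometries appears in [17].

**Lemma 2.** *Let $\alpha\in(1,\infty]$ and $D:=D_\alpha(\mathcal N\|\mathcal M)<\infty$. Let $\rho\in\mathfrak D(AW)$, and let $O$ be Hermitian on $BW$. Put*
$$
m:=\mathrm{Tr}\big[\rho\,\mathcal M^\dagger(O)^2\big],\qquad v:=\mathrm{Tr}\big[O^2\mathcal M(\rho)\big]-m,\qquad b:=\mathrm{Tr}\big[O^2\mathcal N(\rho)\big].
$$
*Then $v\geq0$ and*
$$
\big|\mathrm{Tr}[O(\mathcal N(\rho)-\mathcal M(\rho))]\big|\leq\big(2^Dv\big)^{\gamma/2}\big(\sqrt m+\sqrt b\big)^{1-\gamma}. \tag{C1}
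$$

*Proof.* By enlarging $W$, we may assume that $\rho=|\psi\rangle\langle\psi|$. Let $V:A\to BE$ and $V':A\to BF$ be Stinespring isometries of $\mathcal M$ and $\mathcal N$. Put
$$
|\phi\rangle:=\mathcal M^\dagger(O)|\psi\rangle,\qquad|\zeta\rangle:=V'|\psi\rangle .
$$
Since $V^\dagger OV=\mathcal M^\dagger(O)$, we have
$$
\|\phi\|^2=m,\qquad\|O\zeta\|^2=b,\qquad\|OV\psi-V\phi\|^2=v .
$$

For a linear map $L:A\to BF$, define
$$
\ell(L):=\langle\zeta|OL|\psi\rangle-\langle\zeta|L|\phi\rangle .
$$
Then $|\ell(V')|$ is the left-hand side of (C1). A contraction $C:E\to F$ commutes with $O$, so
$$
|\ell(CV)|=\big|\langle\zeta|C\big(OV|\psi\rangle-V|\phi\rangle\big)\big|\leq\sqrt v . \tag{C2}
$$

Add a qubit to $W$. For $t>0$, define
$$
|\Psi\rangle:=\frac{|0\rangle|\psi\rangle+t\,|1\rangle|\phi\rangle}{\sqrt{1+t^2m}},\qquad
|\Xi\rangle:=\sqrt{1+t^2m}\,\Big(|0\rangle\,O|\zeta\rangle-t^{-1}|1\rangle|\zeta\rangle\Big).
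$$
The vector $\Psi$ is normalized, and $\ell(L)=\langle\Xi|L|\Psi\rangle$. Let $\eta:=\mathrm{Tr}_F|\Xi\rangle\langle\Xi|$. Uhlmann's theorem and (C2) give
$$
|\ell(V')|\leq F\big(\eta,\mathcal N(\Psi)\big),\qquad F\big(\eta,\mathcal M(\Psi)\big)\leq\sqrt v .
$$

Choose a POVM attaining $F(\eta,\mathcal M(\Psi))$. Let $e_j$, $p_j$ and $q_j$ be its outcome weights on $\eta$, $\mathcal N(\Psi)$ and $\mathcal M(\Psi)$. As $D<\infty$, we have $p_j=0$ whenever $q_j=0$. For finite $\alpha$, Hölder's inequality with weights $\gamma,\frac1{2\alpha},\frac1{2\alpha}$, followed by data processing, yields
$$
\begin{aligned}
|\ell(V')|\leq\sum_j\sqrt{e_jp_j}&\leq\Big(\sum_j\sqrt{e_jq_j}\Big)^\gamma\Big(\sum_je_j\Big)^{\frac1{2\alpha}}\Big(\sum_{j:\,q_j>0}p_j^\alpha q_j^{1-\alpha}\Big)^{\frac1{2\alpha}}\\
&\leq v^{\gamma/2}\,\|\Xi\|^{1-\gamma}\,2^{\gamma D/2}.
\end{aligned}
$$
For $\alpha=\infty$, the same bound follows from $p_j\leq2^Dq_j$. Finally,
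$$
\inf_{t>0}\|\Xi\|^2=\inf_{t>0}\,(1+t^2m)(b+t^{-2})=\big(\sqrt m+\sqrt b\big)^2 .
$$
This proves (C1). The divergence entered only after a measurement, so the proof also holds for the measured Rényi divergence. ∎

### Proof of Theorem 3

Assume that $D:=D_\alpha(\mathcal N\|\mathcal M)$ is finite. Letting the observer keep the environments of its own operations can only increase both distances. We may therefore take these operations to be isometries $U_x:B_xW_x\to A_{x+1}W_{x+1}$. Let $\rho_x$ be the state entering position $x$ when all earlier positions hold $\mathcal M$. Let $\tau_x$ be the final state when $\mathcal N$ is at position $x$, so that $\tau=\frac1n\sum_x\tau_x$.

Fix a Hermitian operator $O$ on the final system, and put $a:=\mathrm{Tr}[\sigma O^2]$ and $b:=\mathrm{Tr}[\tau O^2]$. Define
$$
O_n:=O,\qquad O_x:=U_x^\dagger\,\mathcal M^\dagger(O_{x+1})\,U_x\quad(x<n).
$$
Then
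$$
\mathrm{Tr}[O(\tau_x-\sigma)]=\mathrm{Tr}\big[O_x(\mathcal N(\rho_x)-\mathcal M(\rho_x))\big].
$$

Let $m_x,v_x,b_x$ be the quantities of Lemma 2 for $(\rho_x,O_x)$. Since $O_x^2\leq U_x^\dagger\mathcal M^\dagger(O_{x+1})^2U_x$ and $\rho_{x+1}=U_x\mathcal M(\rho_x)U_x^\dagger$, we have
$$
m_x+v_x\leq m_{x+1}\quad(x<n),\qquad m_n+v_n=a .
$$
It follows that $\sum_xv_x\leq a$ and $m_x\leq a$. Kadison–Schwarz also gives $b_x\leq\mathrm{Tr}[\tau_xO^2]$, so $\frac1n\sum_xb_x\leq b$. Averaging (C1) over $x$ and applying Hölder's and Jensen's inequalities,
$$
\begin{aligned}
|\mathrm{Tr}[O(\tau-\sigma)]|&\leq2^{\gamma D/2}\Big(\frac1n\sum_x\sqrt{v_x}\Big)^\gamma\Big(\sqrt a+\frac1n\sum_x\sqrt{b_x}\Big)^{1-\gamma}\\
&\leq\Big(\frac{2^Da}n\Big)^{\gamma/2}\big(\sqrt a+\sqrt b\big)^{1-\gamma}.
\end{aligned} \tag{C3}
$$

If $\|O\|_\infty\leq1$, then $a,b\leq1$ and the right-hand side is at most $2\delta$. This proves the trace-distance bound. Parallel inputs are a special case, so $\varepsilon_n\leq\delta$.

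For the purified distance, take a POVM $\{\Pi_j\}$ attaining $F(\tau,\sigma)$, with outcome probabilities $p_j$ and $q_j$. Set
$$
O=\sum_jo_j\Pi_j,\qquad o_j=\frac{\sqrt{p_j}-\sqrt{q_j}}{\sqrt{p_j}+\sqrt{q_j}},
$$
with $o_j=0$ if both probabilities vanish. Let $H^2:=2-2F(\tau,\sigma)$. Then $\mathrm{Tr}[O(\tau-\sigma)]=H^2$, and Kadison–Schwarz gives
$$
a+b\leq\sum_jo_j^2(p_j+q_j)\leq H^2 .
$$
By (C3), $H^2\leq(2^D/n)^{\gamma/2}H^\gamma(\sqrt2H)^{1-\gamma}$. Hence $P(\tau,\sigma)\leq H\leq2^{(1+\gamma)/2}\delta\leq2\delta$. ∎

### Proof of Theorem 4

Let $Z$ be the third Pauli matrix. Put $p:=\gamma/(4n)$ and $c:=1-2p$. For $\theta\in[0,\pi/2]$, take
$$
\mathcal M(\rho)=(1-p)\rho+pZ\rho Z,\qquad\mathcal N(\rho)=e^{i\theta Z}\rho\,e^{-i\theta Z}.
$$
Thus $\mathcal M=\mathcal S_c$ and $\mathcal N=\mathcal S_{e^{2i\theta}}$.

*The divergence.* For a pure input $\psi$, let $K$ be the matrix with columns $\sqrt{1-p}\,|\psi\rangle$ and $\sqrt p\,Z|\psi\rangle$. Then
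$$
\mathcal M(\psi)=KK^\dagger,\qquad e^{i\theta Z}|\psi\rangle=K\mathbf k,\qquad\mathbf k:=\Big(\frac{\cos\theta}{\sqrt{1-p}},\ \frac{i\sin\theta}{\sqrt p}\Big)^T .
$$
The output of $\mathcal N$ is pure, so (2) gives
$$
2^{\gamma D_\alpha(\mathcal N(\psi)\|\mathcal M(\psi))}=\mathbf k^\dagger(K^\dagger K)^{1-\gamma}\,\mathbf k,
$$
where the zeroth power means the support projection.

The matrix $K^\dagger K$ is real and symmetric, with diagonal $(1-p,\,p)$. One entry of $\mathbf k$ is real and the other imaginary, so the off-diagonal contributions cancel. By concavity, the diagonal entries of $(K^\dagger K)^{1-\gamma}$ are at most $(1-p)^{1-\gamma}$ and $p^{1-\gamma}$, with equality for $\psi=|+\rangle$. Therefore
$$
2^{\gamma D_\alpha(\mathcal N\|\mathcal M)}=\frac{\cos^2\theta}{(1-p)^\gamma}+\frac{\sin^2\theta}{p^\gamma}.
$$
Since $(1-p)^{-1}<2<2^r\leq4n\leq1/p$, we can choose $\theta$ so that $D_\alpha(\mathcal N\|\mathcal M)=r$. For this choice,
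$$
\sin^2\theta\geq p^\gamma\big(2^{\gamma r}-2^\gamma\big)=\gamma^\gamma\Big(\frac{2^r}{4n}\Big)^\gamma\big(1-2^{-\gamma(r-1)}\big). \tag{C4}
$$

*The error.* By (A4) and the identity $|e^{2i\theta}-c|^2=(1-c)^2+4c\sin^2\theta$,
$$
\varepsilon_n\geq\tfrac12c^{n-1}\big|e^{2i\theta}-c\big|\geq c^{n-1/2}\sin\theta .
$$
The inequality $\ln(1-z)\geq-z/(1-z)$ with $z=\gamma/(2n)$ gives $c^{n-1/2}\geq e^{-\gamma/2}$. Moreover, $(\gamma/e)^\gamma\geq1/e$ for $0<\gamma\leq1$. Combining these facts with (C4) proves (11).

*Regularization.* Put $q:=\sin^2\theta$. Since $\mathcal S_{e^{2i\theta}}+\mathcal S_{e^{-2i\theta}}=2\mathcal S_{1-2q}$, every input $\Psi$ satisfies
$$
\mathcal N^{\otimes k}(\Psi)\leq2^k\,\mathcal S_{1-2q}^{\otimes k}(\Psi).
$$
Consider the channel that reads a bit string and applies the corresponding product of $Z$ operators to $\Psi$. It maps $\mathrm{Ber}(q)^{\otimes k}$ to $\mathcal S_{1-2q}^{\otimes k}(\Psi)$ and $\mathrm{Ber}(p)^{\otimes k}$ to $\mathcal M^{\otimes k}(\Psi)$. Monotonicity of the norm in (2) and data processing give
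$$
D_\alpha\big(\mathcal N^{\otimes k}\|\mathcal M^{\otimes k}\big)\leq\frac k\gamma+k\,D_\alpha\big(\mathrm{Ber}(q)\|\mathrm{Ber}(p)\big).
$$
The two Bernoulli distributions arise from $\mathcal N$ and $\mathcal M$ by inserting $|+\rangle$ and measuring in the basis $|\pm\rangle$. Their divergence is therefore at most $r$. ∎

### Proof of Corollary 2

For $\mu\leq1$, the upper bound follows from $\varepsilon_n\leq\frac12\sqrt\mu\,n^{-1/4}$. This is a consequence of (7), which holds trivially for $n=1$. For $\mu\geq1$, Theorem 3 gives
$$
\varepsilon_n\leq\Big(\frac{1+\mu}{4n}\Big)^{1/4}\leq\Big(\frac\mu n\Big)^{1/4}.
$$

For the lower bound, note that $\sqrt{(1-2^{-1/2})/e}>0.32$. If $\mu\geq3$, Theorem 4 with $\alpha=2$ and $r=\log(1+\mu)$ gives
$$
\varepsilon_n\geq\frac{0.32}{\sqrt2}\Big(\frac\mu n\Big)^{1/4}.
$$

If $\mu<3$, start from the pair with $r=2$, for which $Q_2-1=3$ and $\varepsilon_n\geq0.32\,n^{-1/4}$. Replace $\mathcal N$ by $(1-w)\mathcal M+w\mathcal N$, where $w=\sqrt{\mu/3}$. This multiplies $Q_2-1$ by $w^2$ and $\varepsilon_n$ by $w$, so
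$$
E_n(\mu)\geq\frac{0.32}{\sqrt3}\,\sqrt\mu\;n^{-1/4}.
$$
Both constants exceed $1/6$. ∎

## D. Application: The Cost of Hiding a Channel

### Proof of Corollary 3

Put $z:=2^{D_\alpha(\mathcal N\|\mathcal M)}\varepsilon^{-2/\gamma}\geq1$ and $n:=\lceil z/4\rceil\leq z$. Theorem 3 gives $\varepsilon_n\leq\varepsilon$, which proves the upper bound.

For the lower bound, observe first that $\varepsilon_n$ is non-increasing in $n$ for any fixed pair of channels. This is because $\mathcal T_{n+1}$ is an average of permutations of $\mathcal T_n\otimes\mathcal M$. Now take $n$ large and set
$$
r:=\log(4n)+\frac1\gamma\log(3\varepsilon^2).
$$
Since $3\varepsilon^2<1$, we have $1<r\leq\log(4n)$ for all large $n$. The channels of Theorem 4 then satisfy
$$
\varepsilon_n\geq\varepsilon\sqrt{\frac3e\big(1-2^{-\gamma(r-1)}\big)},
$$
which exceeds $\varepsilon$ once $n$, and hence $r$, is large enough. For such a pair,
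$$
\mathrm{Cost}^\varepsilon(\mathcal N\|\mathcal M)>\log n=r+\frac1\gamma\log\frac1{3\varepsilon^2}-2 .
$$
As $r=D_\alpha(\mathcal N\|\mathcal M)$, this is the claimed bound. ∎
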